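\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathrm{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\PO}{\mathcal{P}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathsf{F}}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{*}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\infty}}
\DeclareMathOperator{\tr}{tr}

\title{Tensor Completion Without an Entrywise Constraint:\\ A Correction and Short Proof of a Mean Squared Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound that Auerbach, Slawski, and Zhang state for tensor completion with multivariate longitudinal data. That bound is false as stated, so it cannot be proved at full strength: its constant must depend on the fraction of entries observed and on the size of the signal. We first prove a corrected bound for the same estimator, under the same assumptions, for the same range of penalties, and with at least the same probability. Only the constant changes. The original rate follows when the observed fraction is bounded below and the entrywise signal-to-noise ratio is bounded above. The original inequality follows exactly when half of each outcome is observed and the penalty exceeds an explicit threshold. We then give two counterexamples showing that neither dependence can be removed. Our proof establishes restricted strong convexity directly, with one potential function and one union bound. It needs no symmetrization, contraction, peeling, or constraint on the estimator.
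\end{abstract}

\section{Introduction}

This paper gives a short proof of an error bound for tensor completion. The starting point is Theorem 1 of Auerbach, Slawski, and Zhang \cite{ASZ}. Those authors impute counterfactual outcomes by unfolding a unit-by-time-by-outcome tensor into a matrix and fitting it by least squares with a nuclear norm penalty. Their theorem describes how the mean squared error decreases as outcomes are added.

The difficult step in such a theorem is to show that a small error on the observed entries forces a small error on all entries, a property called restricted strong convexity. In \cite{ASZ} this step is a citation, and the cited result does not give what is needed. In fact the theorem fails as stated. We therefore fall short of the literal statement, as any correct argument must, and prove it with a corrected constant.

The key observation is that the estimator constrains itself. Its optimality condition bounds the diagonal of a positive semidefinite matrix that contains the estimate as a block. Any matrix with such a diagonal can be approximated, entry by entry, by a list of elementary instructions applied to the true signal. The closer the matrix is to the signal in nuclear norm, the shorter the list. Since there are few short lists, a union bound shows that the error cannot hide among the missing entries.

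The rest of the paper has three sections. Section \ref{sec:bound} reviews earlier work and states the corrected theorem. Section \ref{sec:counter} gives the counterexamples. Section \ref{sec:discussion} discusses the scope of the result. Appendix \ref{app:proof} contains the complete proof, and Appendix \ref{app:facts} states the standard facts it uses.

\section{An Error Bound for Tensor Completion by Matricization}
\label{sec:bound}

Nuclear norm penalties for noisy matrix completion have been analyzed in several ways. Koltchinskii \emph{et al.}~\cite{KLT} obtain a very short proof for a different estimator, in which the quadratic part of the loss is replaced by its expectation. Negahban and Wainwright \cite{NW} and Klopp \cite{Klopp} keep the least squares loss but constrain the entries of the estimate; see also \cite{Wainwright,LiuWeng}. The most economical argument of this kind that we know, that of \cite{Klopp}, combines symmetrization, the contraction principle, concentration of suprema, and peeling. Chen \emph{et al.}~\cite{Chen} treat the unconstrained estimator through a leave-one-out analysis of a nonconvex algorithm, under conditions on incoherence and the condition number. The recent optimal sample sizes of \cite{Hariri,Yan} concern exact recovery of incoherent matrices without noise. The estimator of \cite{ASZ} is unconstrained and its signal need not be incoherent. We know of no earlier valid proof of the claimed rate in that setting.

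Our argument borrows several ideas. The inequality for the error on the observed entries is standard \cite{KLT,NW,Klopp}. Positive semidefinite representations with bounded diagonal were used for online matrix prediction by Hazan \emph{et al.}~\cite{Hazan}, and the log-determinant potential was brought to that area by Christiano \cite{Christiano} and Moridomi \emph{et al.}~\cite{Moridomi}. Zhang \cite{Zhang} builds uniform approximations by counting the updates of an online algorithm. Combining sparse approximations, level sets, and a union bound follows the work of Bourgain \cite{Bourgain} and Haviv and Regev \cite{HavivRegev} on Fourier sampling. Charging every scale to one potential is in the spirit of van Handel \cite{vanHandel}. Our contribution is to obtain the diagonal bound from optimality and to start the potential at the signal, so that these ideas control the unconstrained estimator.

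\subsection{The estimator and the assumptions are unchanged}

Let $\mathcal{Y}=\mathcal{A}^*+\mathcal{E}$ be an $N\times T\times K$ tensor, where $K\geq 2$ and $\mathcal{A}^*$ is deterministic. Placing the $K$ slices side by side gives $N\times TK$ matrices $Y=\Theta^*+E$. This unfolding preserves the Frobenius norm, so we work with matrices throughout. Let $\Obs$ be the set of observed positions, and let $\PO$ set all other entries of a matrix to zero. The estimator $\wh\Theta$ is any solution of
\begin{equation}\label{eq:estimator}
\min_{\Theta\in\R^{N\times TK}}\ \bigl\{\fro{\PO(Y-\Theta)}^2+\lambda\nuc{\Theta}\bigr\}.
\end{equation}
Here $\nuc{\cdot}$ is the nuclear norm. We write $\op{\cdot}$ for the operator norm and $\mx{\cdot}$ for the largest absolute entry, and we put
\[
r=\operatorname{rank}(\Theta^*),\qquad d=N\vee TK,\qquad L=\log(2d).
\]
The assumptions of \cite{ASZ} are as follows.

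\medskip\noindent
{\bfseries (A1)}. The entries $\epsilon$ of $E$ are independent and centered, and $\E[\epsilon^{2m}]\leq\frac12(2m)!\,\beta^{2m-2}\nu^2$ for every integer $m\geq1$, where $\beta,\nu>0$.

\medskip\noindent
{\bfseries (A2)}. In slice $k$, the observed positions form a uniformly random set $\Obs_k$ of size $n_k\geq1$. These sets are independent of each other and of $E$. For constants $C>0$ and $0\leq\overline\alpha<1$,
\begin{align*}
n_1&\geq C\varrho_1^2\,r(N+T)\log(N+T),\\
n_k&\geq(1-\overline\alpha)NT\ \vee\ C\varrho_{2:K}^2\,r(N+T)\log(N+T),\qquad k\geq2.
\end{align*}
The spikiness $\varrho_1$ is the ratio of the largest absolute entry to the root mean square entry in the first slice of $\mathcal{A}^*$, and $\varrho_{2:K}$ is the same ratio for the other slices together.

\medskip\noindent
{\bfseries (A3)}. $d\geq C_{\beta,\nu}\log d$.

\medskip
The independence of sampling and noise is implicit in \cite{ASZ}. The constant in {\bfseries (A3)} is unspecified in the statement there, and we take it to be sufficiently large in terms of $\beta$ and $\nu$. Define
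\[
\lambda_0=4\nu\sqrt{2C_1dL},\qquad C_1=\frac{2}{1-\overline\alpha}.
\]
Theorem 1 of \cite{ASZ} asserts that, for any $\lambda\geq2\lambda_0$,
\begin{equation}\label{eq:original}
\frac{\fro{\wh\Theta-\Theta^*}}{\sqrt{NTK}}\leq6\lambda\sqrt{\frac{2r}{NTK}}
\end{equation}
with probability at least $1-\frac1{2d}-2D_1^{-D_1}-2D_2^{-D_2}$, where $D_1=N+T$ and $D_2=N+T(K-1)$.

\subsection{The bound holds once its constant reflects the sampling fraction and the signal size}

The correction involves the quantities
\[
p=\min_k\frac{n_k}{NT},\qquad a=\mx{\Theta^*},\qquad \lambda_1=1000\sqrt{(a^2+\nu^2)\,dL}.
\]

\begin{theorem}\label{theo:main}
Assume {\bfseries (A1)}--{\bfseries (A3)} and fix $\lambda\geq2\lambda_0$. With probability at least $1-\frac1{2d}$, every solution of \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:corrected}
\frac{\fro{\wh\Theta-\Theta^*}}{\sqrt{NTK}}\leq\frac3p\,\max\Bigl\{1,\frac{\lambda_1^2}{\lambda^2}\Bigr\}\;\lambda\sqrt{\frac{2r}{NTK}}.
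\end{equation}
In particular, \eqref{eq:original} holds with this probability if $p\geq\frac12$ and $\lambda\geq2\lambda_0\vee\lambda_1$.
\end{theorem}

The proof is in Appendix \ref{app:proof}. To compare the two bounds, note that $\lambda\geq2\lambda_0$ implies $\lambda^2\geq256\nu^2dL$. The maximum in \eqref{eq:corrected} is therefore at most $4000(1+a^2/\nu^2)$ over the whole range of penalties, whatever the dimensions. At $\lambda=2\lambda_0$ we obtain
\[
\frac{\fro{\wh\Theta-\Theta^*}}{\sqrt{NTK}}\lesssim\frac{\nu\,(1+a^2/\nu^2)}{p}\sqrt{\frac{r\log(N\vee TK)}{N\wedge TK}},
\]
where the implied constant depends only on $\overline\alpha$. For fixed $a$, $\nu$, and $p$, this is the rate claimed in \cite{ASZ}, with the same power of the logarithm. Choosing $\lambda=2\lambda_0\vee\lambda_1$ improves the leading factor to $(a+\nu)/p$.

\section{A Reevaluation of the Original Statement}
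\label{sec:counter}

Part III of the proof in \cite{ASZ} deduces $\fro{\PO\Delta}^2\geq\frac12\fro{\Delta}^2$ for $\Delta=\wh\Theta-\Theta^*$ from Theorem 10.17 of \cite{Wainwright}. There are two problems. The cited theorem involves the spikiness of the error $\Delta$, whereas {\bfseries (A2)} controls that of the signal. It also rescales the sampled norm by the sampling fraction. We show that each problem affects the conclusion.

In both examples the noise is standard normal, so {\bfseries (A1)} holds with $\beta=\nu=1$. We take $K=2$, $N=T^2$, $\overline\alpha=0$, $n_2=NT$, and $n_1=pNT$, where $1/p$ is a fixed integer and $T\to\infty$ through its multiples. The rank and the spikiness ratios will be at most $2$. Thus {\bfseries (A2)} and {\bfseries (A3)} hold for large $T$, whatever their constants, and the probability claimed for \eqref{eq:original} tends to one. We write $J$ for a matrix of ones.

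\subsection{No estimator satisfies a bound that ignores the size of the signal}

The first example rescales the single-entry perturbation of \cite[Section 3.2]{NW}.

\begin{proposition}\label{prop:scale}
Let $p=\frac12$ and $\lambda\geq2\lambda_0$. For any estimator, \eqref{eq:original} fails with probability at least $\frac14$ for one of the two signals $\Theta^{\pm}=13\lambda\,(J\pm e_1e_1^\top)$.
\end{proposition}

\begin{proof}
Both signals have $r=2$, $\varrho_1\leq2$, and $\varrho_{2:K}=1$. Inequality \eqref{eq:original} requires a Frobenius error of at most $12\lambda$, but the signals are $26\lambda$ apart. Use the same noise and the same set $\Obs$ for both. With probability $\frac12$ position $(1,1)$ is missing and the two data sets coincide. On that event the estimate violates \eqref{eq:original} for at least one signal.
\end{proof}

Replacing $13$ by a larger number defeats any other constant that does not depend on the scale of the signal.

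\subsection{The error can be inversely proportional to the sampling fraction}

The second example has bounded entries, rank one, and a fully observed control outcome.

\begin{proposition}\label{prop:fraction}
Let $\Theta^*=[\,J,\ J/(NT)\,]$, with blocks of size $N\times T$, and let $\lambda=6p\sqrt{NT}$. Then $\lambda\geq2\lambda_0\vee\lambda_1$ for large $T$, and with probability tending to one \eqref{eq:estimator} has a solution with $\fro{\wh\Theta-\Theta^*}\geq\lambda/(6p)$.
\end{proposition}

\begin{proof}
Here $r=a=\varrho_1=\varrho_{2:K}=1$. Both $\lambda_0$ and $\lambda_1$ are $O(T\sqrt{\log T})$, while $\lambda=6pT^{3/2}$. By \eqref{eq:hoeffding} below with $u=1$ and Markov's inequality, every row of the first slice has at most $2pT$ observations and every column at most $2pN$, except with probability $(N+T)e^{-pT/4}$ or less. The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. With the noise bound from Part II of Appendix \ref{app:proof}, this gives
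\[
\op{\PO Y}\leq2p\sqrt{NT}+1+\lambda_0/2\leq\lambda/2
\]
with probability tending to one. Then $\wh\Theta=0$ satisfies the optimality condition \eqref{eq:kkt}, and its error is at least $\sqrt{NT}=\lambda/(6p)$.
\end{proof}

This contradicts \eqref{eq:original} when $p\leq1/51$. It also shows that the factor $1/p$ in \eqref{eq:corrected} has the right order.

\section{Discussion}
\label{sec:discussion}

We have corrected the main theorem of \cite{ASZ} and proved the corrected version without altering the estimator. The qualitative conclusion survives. When $N\geq TK$ and $a$, $\nu$, $p$, and $\overline\alpha$ are fixed, the mean squared error over the tensor is at most of order $r\log N/(TK)$.

The proof uses less than the theorem assumes, since the spikiness ratios and the sample size inequalities in {\bfseries (A2)} play no role. It cites two probabilistic results: the matrix Bernstein inequality, which is applied only to the noise, and Hoeffding's comparison of sampling with and without replacement. The uniform statement about the sampling operator, which \cite{ASZ} imports, is proved in full.

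The numerical constant in $\lambda_1$ is large and is not meant as advice on tuning. For $2\lambda_0\leq\lambda<\lambda_1$ we recover the original rate but in general not the constant $6$, even for weak signals. Proposition \ref{prop:scale} shows that some dependence on $a$ is unavoidable, but we do not claim that the form $\lambda_1^2/\lambda^2$ is the best possible.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{theo:main}}
\label{app:proof}

The proof has three parts. Part I draws two consequences from optimality, Part II controls the noise, and Part III proves restricted strong convexity and concludes. For a matrix with compact singular value decomposition $\Theta=UDV^\top$, define
\[
H(\Theta)=\begin{bmatrix}0&\Theta\\ \Theta^\top&0\end{bmatrix},
\qquad
X(\Theta)=\begin{bmatrix}UDU^\top&\Theta\\ \Theta^\top&VDV^\top\end{bmatrix}.
\]
Each singular triple $(\sigma,u,v)$ gives eigenvalues $\pm\sigma$ of $H(\Theta)$, with eigenvectors $(u,\pm v)/\sqrt2$, and the other eigenvalues vanish. Hence $\nuc{H(\Theta)}=2\nuc{\Theta}$, and $X(\Theta)$ is twice the positive part of $H(\Theta)$. Put
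\[
b=\frac{2(a^2+\nu^2)d}{\lambda},\qquad
\mathcal{C}=\{\Theta:\ \text{every diagonal entry of $X(\Theta)$ is at most $b$}\}.
\]
Since $X(\Theta)$ is positive semidefinite, $\mx{\Theta}\leq b$ for every $\Theta\in\mathcal{C}$.

\bigskip\noindent
{\bfseries Part I: Two consequences of optimality}\\
We work on the event
\[
\mathsf{E}=\bigl\{\op{\PO E}\leq\lambda_0/2\bigr\}\cap\bigl\{\text{every row and column of $E$ has squared length at most $2\nu^2d$}\bigr\}.
\]
By convexity and the duality of the nuclear and operator norms, $\wh\Theta$ solves \eqref{eq:estimator} if and only if some matrix $G$ satisfies
\begin{equation}\label{eq:kkt}
2\PO(Y-\wh\Theta)=\lambda G,\qquad\op{G}\leq1,\qquad\langle G,\wh\Theta\rangle=\nuc{\wh\Theta}.
\end{equation}

\emph{The estimate belongs to $\mathcal{C}$.} Write $\wh\Theta=UDV^\top$. The last two conditions in \eqref{eq:kkt} force $u^\top Gv=1$ for each singular pair, so $GV=U$ and $G^\top U=V$. The diagonal blocks of $X(\wh\Theta)$ are thus $G\wh\Theta^\top$ and $G^\top\wh\Theta$. Since $(y-x)x\leq y^2/4$,
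\[
(G\wh\Theta^\top)_{ii}
=\frac2\lambda\sum_{j:(i,j)\in\Obs}(Y_{ij}-\wh\Theta_{ij})\wh\Theta_{ij}
\leq\frac1{2\lambda}\sum_jY_{ij}^2
\leq\frac{2a^2d+4\nu^2d}{2\lambda}\leq b.
\]
The same calculation applies to columns, so $\wh\Theta\in\mathcal{C}$.

\emph{The observed error is small.} Let $\Delta=\wh\Theta-\Theta^*$. Let $Q$ and $Q'$ be the orthogonal projections onto the column and row spaces of $\Theta^*$, and put $\Delta_2=(I-Q)\Delta(I-Q')$ and $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2r$, $\fro{\Delta_1}\leq\fro{\Delta}$, and $\nuc{\Theta^*+\Delta_2}=\nuc{\Theta^*}+\nuc{\Delta_2}$. Therefore
\[
\langle G,\Delta\rangle\geq\nuc{\wh\Theta}-\nuc{\Theta^*}\geq\nuc{\Delta_2}-\nuc{\Delta_1}\geq\nuc{\Delta}-2\sqrt{2r}\,\fro{\Delta}.
\]
By \eqref{eq:kkt}, $\fro{\PO\Delta}^2=\langle\PO E,\Delta\rangle-\frac\lambda2\langle G,\Delta\rangle$. As $\op{\PO E}\leq\lambda/4$, we obtain
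\begin{equation}\label{eq:basic}
\fro{\PO\Delta}^2+\frac\lambda4\nuc{\Delta}\leq\lambda\sqrt{2r}\,\fro{\Delta}.
\end{equation}

\bigskip\noindent
{\bfseries Part II: Control of the noise}\\
Assumption {\bfseries (A1)} gives $\E|\epsilon|^q\leq\frac12q!\,(2\beta)^{q-2}\nu^2$ for all integers $q\geq2$; for odd $q$, use $(\E|\epsilon|^q)^2\leq\E[\epsilon^{q-1}]\,\E[\epsilon^{q+1}]$. Condition on $\Obs$ and write $H(\PO E)=\sum_{(i,j)\in\Obs}E_{ij}H_{ij}$, where $H_{ij}=H(e_ie_j^\top)$. Each $H_{ij}$ has eigenvalues in $\{0,\pm1\}$, so $\E[(E_{ij}H_{ij})^q]\preceq\E|E_{ij}|^q\,H_{ij}^2$. Also $\sum H_{ij}^2\preceq dI$. Take $t=4\nu\sqrt{dL}\leq\lambda_0/2$. By {\bfseries (A3)}, $2\beta t\leq\nu^2d$, and \eqref{eq:bernstein} yields
\[
\P\bigl(\op{\PO E}>\lambda_0/2\bigr)\leq2d\exp\Bigl(-\frac{t^2}{4\nu^2d}\Bigr)=(2d)^{-3}.
\]

Next let $Z$ be the sum of $\epsilon^2-\E[\epsilon^2]$ along one row or column. Each nonzero term in the expansion of $\E[Z^6]$ involves at most three distinct entries, so $\E[Z^6]\leq c_{\beta,\nu}d^3$. Thus $\P(Z>\nu^2d)\leq c_{\beta,\nu}\nu^{-12}d^{-3}\leq1/(8d^2)$ by {\bfseries (A3)}. Since $\E[\epsilon^2]\leq\nu^2$ and there are at most $2d$ rows and columns,
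\begin{equation}\label{eq:noise}
\P(\mathsf{E}^c)\leq(2d)^{-3}+\frac1{4d}.
\end{equation}

\bigskip\noindent
{\bfseries Part III: Restricted strong convexity by counting}

\begin{lemma}\label{lem:rsc}
Suppose $a\leq b$. With probability at least $1-(2d)^{-3}$, every $\Delta=\Theta-\Theta^*$ with $\Theta\in\mathcal{C}$ satisfies
\[
\frac p3\fro{\Delta}^2\leq\fro{\PO\Delta}^2+125000\,bL\,\nuc{\Delta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A fixed family of matrices.} Let $\mathcal{V}$ consist of the vectors $(e_i\pm e_{N+j})/\sqrt2$ in $\R^{N+TK}$, for $i\leq N$ and $j\leq TK$. Let $\Sigma_*=I+X(\Theta^*)/b$. Starting from $\Omega=\Sigma_*^{-1}$ and $\gamma=\frac14$, we allow two kinds of instruction. The first halves $\gamma$. The second names a vector $v\in\mathcal{V}$ and a sign, and performs the update
\begin{equation}\label{eq:update}
\Omega\ \leftarrow\ \Omega+\theta\,\frac{vv^\top}{v^\top\Omega^{-1}v},\qquad\theta=\pm\gamma.
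\end{equation}
The new matrix is $\Omega^{1/2}(I+\theta uu^\top)\Omega^{1/2}$ for a unit vector $u$. So it remains positive definite, and its determinant is multiplied by $1+\theta$.

A \emph{word} $w$ is a finite list of instructions, of length $|w|$. After executing it, take the upper right $N\times TK$ block of $b\,\Omega^{-1}$, subtract $\Theta^*$, and call the result $B_w$. These matrices are not random. There are at most $(5d^2)^\ell$ words of length $\ell$. Each $B_w$ has at most $d^2$ nonempty level sets, meaning sets of the form $\{(i,j):|(B_w)_{ij}|>y\}$.

Let $\kappa=1-e^{-1}$. For a fixed set $F$ of positions, \eqref{eq:hoeffding} gives $\E e^{-|F\cap\Obs|}\leq e^{-\kappa p|F|}$, so $\P(|F\cap\Obs|<\kappa p|F|-z)\leq e^{-z}$. Consequently
\begin{equation}\label{eq:count}
\kappa p|F|\leq|F\cap\Obs|+3L(|w|+2)\quad\text{for every word $w$ and every level set $F$ of $B_w$},
\end{equation}
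except with probability at most $\sum_{\ell\geq0}d^2(5d^2)^\ell(2d)^{-3(\ell+2)}\leq(2d)^{-3}$. We assume \eqref{eq:count}; the rest of the proof is deterministic.

\smallskip
\emph{Step 2: A potential.} Fix $\Theta\in\mathcal{C}$ and let $\Sigma=I+X(\Theta)/b$, whose diagonal entries are at most $2$. For positive definite $\Omega$, define
\[
f(\Omega)=\tr(\Omega\Sigma-I)-\log\det(\Omega\Sigma).
\]
This is the sum of $z-1-\log z$ over the eigenvalues $z>0$ of $\Omega\Sigma$, so $f\geq0$. Its initial value satisfies
\begin{equation}\label{eq:initial}
f(\Sigma_*^{-1})
\leq\tr\bigl[(\Sigma-\Sigma_*)(\Sigma_*^{-1}-\Sigma^{-1})\bigr]
\leq\frac2b\tr\bigl[H(\Delta)(\Sigma_*^{-1}-\Sigma^{-1})\bigr]
\leq\frac4b\nuc{\Delta}.
\end{equation}
The first inequality follows from $-\log z\leq1/z-1$. For the second, note that $\Sigma=\varphi(H(\Theta))$ and $\Sigma_*=\varphi(H(\Theta^*))$ with $\varphi(x)=1+2\max(x,0)/b$, and apply \eqref{eq:klein} to the nondecreasing functions $2x/b-\varphi(x)$ and $-1/\varphi(x)$. The third holds because both inverses lie between $0$ and $I$, so their difference has operator norm at most one.

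\smallskip
\emph{Step 3: Short words approximate $\Delta$.} We build words in stages $s=2,3,\ldots$, with $\gamma=2^{-s}$ during stage $s$. Write $\sigma_v=v^\top\Sigma v$, and $\tau_v=v^\top\Omega^{-1}v$ for the current $\Omega$. While some $v\in\mathcal{V}$ has $|1-\sigma_v/\tau_v|\geq2\gamma$, apply \eqref{eq:update} to it, giving $\theta$ the sign of $1-\sigma_v/\tau_v$. When no such $v$ remains, the stage ends, and the next one begins by halving $\gamma$. Each update lowers $f$ by
\[
\log(1+\theta)-\theta\,\sigma_v/\tau_v\ \geq\ \theta(1-\sigma_v/\tau_v)-\theta^2\ \geq\ \gamma^2.
\]
So the number $m_s$ of updates in stage $s$ is finite, and \eqref{eq:initial} gives
\begin{equation}\label{eq:budget}
\sum_{s\geq2}4^{-s}m_s\leq\frac4b\nuc{\Delta}.
\end{equation}

Let $w_s$ be the word executed by the end of stage $s$, so that $|w_s|+2=s+m_2+\cdots+m_s$. At that moment every $v\in\mathcal{V}$ has $|\tau_v-\sigma_v|<2\gamma\tau_v\leq\tau_v/2$. Hence $\tau_v\leq2\sigma_v$ and $|\tau_v-\sigma_v|\leq4\gamma\sigma_v$. For $v_\pm=(e_i\pm e_{N+j})/\sqrt2$, polarization gives
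\[
\bigl|(\Omega^{-1}-\Sigma)_{i,N+j}\bigr|
=\tfrac12\bigl|(\tau_{v_+}-\sigma_{v_+})-(\tau_{v_-}-\sigma_{v_-})\bigr|
\leq2\gamma(\sigma_{v_+}+\sigma_{v_-})\leq8\gamma,
\]
because $\sigma_{v_+}+\sigma_{v_-}$ is a sum of two diagonal entries of $\Sigma$. The upper right block of $b\Sigma$ is $\Theta$, so
\begin{equation}\label{eq:approx}
\mx{B_{w_s}-\Delta}\leq8b\,2^{-s}.
\end{equation}

\smallskip
\emph{Step 4: Integration over levels.} Note that $\mx{\Delta}\leq a+b\leq2b$. For $0<x<\mx{\Delta}$, let $s=s(x)\geq5$ be the integer with $64b/x\leq2^s<128b/x$. The error in \eqref{eq:approx} is then at most $x/8$, so
\[
\{|\Delta_{ij}|>x\}\ \subseteq\ \{|(B_{w_s})_{ij}|>7x/8\}\ \subseteq\ \{|\Delta_{ij}|>3x/4\}.
\]
Applying \eqref{eq:count} to the middle set, we get
\[
\kappa p\,\#\{(i,j):|\Delta_{ij}|>x\}
\leq\#\{(i,j)\in\Obs:|\Delta_{ij}|>3x/4\}+3L\Bigl(s(x)+\sum_{h=2}^{s(x)}m_h\Bigr).
\]
Integrate against $2x\,\mathrm{d}x$ over $(0,\mx{\Delta})$. The first count integrates to $\fro{\Delta}^2$ and the second to at most $\frac{16}9\fro{\PO\Delta}^2$. Since $s(x)\leq128b/x$, the term $s(x)$ integrates to at most $256b\mx{\Delta}\leq256b\nuc{\Delta}$. The term $m_h$ is present only when $x<128b\,2^{-h}$. By \eqref{eq:budget}, these terms together integrate to at most
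\[
(128b)^2\sum_{h\geq2}4^{-h}m_h\leq65536\,b\nuc{\Delta}.
\]
Altogether,
\[
\kappa p\fro{\Delta}^2\leq\tfrac{16}9\fro{\PO\Delta}^2+3\cdot65792\,bL\nuc{\Delta}.
\]
Multiplying by $\frac9{16}$ proves the lemma, as $\frac9{16}\kappa>\frac13$ and $\frac{27}{16}\cdot65792=111024$.
\end{proof}

We can now finish the proof of Theorem \ref{theo:main}. Suppose first that $a\leq b$. By \eqref{eq:noise}, the event $\mathsf{E}$ and the conclusion of Lemma \ref{lem:rsc} hold together with probability at least $1-2(2d)^{-3}-\frac1{4d}\geq1-\frac1{2d}$. Every solution then lies in $\mathcal{C}$ by Part I. Since $125000\,bL=\lambda_1^2/(4\lambda)$, the lemma and \eqref{eq:basic} give, for $\Delta=\wh\Theta-\Theta^*$,
\[
\frac p3\fro{\Delta}^2
\leq\fro{\PO\Delta}^2+\frac{\lambda_1^2}{\lambda^2}\cdot\frac\lambda4\nuc{\Delta}
\leq\max\Bigl\{1,\frac{\lambda_1^2}{\lambda^2}\Bigr\}\,\lambda\sqrt{2r}\,\fro{\Delta},
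\]
which implies \eqref{eq:corrected}. If instead $a>b$, then $r\geq1$, and the definition of $b$ gives $\lambda>2ad$. On $\mathsf{E}$ we have $\mx{\wh\Theta}\leq b<a$, so $\fro{\Delta}\leq2ad<\lambda$, and \eqref{eq:corrected} holds again. \qed

\section{Standard Facts}
\label{app:facts}

\subsection{A trace inequality}
If $A$ and $B$ are symmetric matrices of the same size and $g,h:\R\to\R$ are nondecreasing, then
\begin{equation}\label{eq:klein}
\tr\bigl[(g(A)-g(B))(h(A)-h(B))\bigr]\geq0.
\end{equation}
This is a case of Klein's inequality. If $(\alpha_i,u_i)$ and $(\mu_j,v_j)$ are orthonormal eigenpairs of $A$ and $B$, the trace equals $\sum_{i,j}(u_i^\top v_j)^2(g(\alpha_i)-g(\mu_j))(h(\alpha_i)-h(\mu_j))$, and every term is nonnegative.

\subsection{The matrix Bernstein inequality}
We use \cite[Theorem 6.2]{Tropp}. Let $W_1,W_2,\ldots$ be finitely many independent, centered, symmetric $n\times n$ random matrices. Suppose $\E[W_i^q]\preceq\frac12q!\,R^{q-2}A_i^2$ for all integers $q\geq2$, where the $A_i$ are fixed symmetric matrices. Then for $t\geq0$ the largest eigenvalue of their sum satisfies
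\begin{equation}\label{eq:bernstein}
\P\Bigl(\lambda_{\max}\Bigl(\sum_iW_i\Bigr)\geq t\Bigr)\leq n\exp\Bigl(-\frac{t^2/2}{\op{\sum_iA_i^2}+Rt}\Bigr).
\end{equation}

\subsection{Sampling without replacement}
By \cite[Theorem 4]{Hoeffding}, a continuous convex function of a sample sum from a finite population has no larger expectation without replacement than with replacement. Let $F$ be a fixed set of positions and $F_k$ its part in slice $k$. Applying the comparison in each slice gives, for every real $u$,
\begin{equation}\label{eq:hoeffding}
\E e^{u|F\cap\Obs|}
\leq\prod_{k=1}^K\Bigl(1+(e^u-1)\frac{|F_k|}{NT}\Bigr)^{n_k}
\leq\exp\Bigl((e^u-1)\sum_{k=1}^K\frac{n_k|F_k|}{NT}\Bigr).
\end{equation}

\end{document}
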